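\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hI}{\widehat{\mathcal{I}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Trial}{\mathtt{Trial}}
\newcommand{\Est}{\mathtt{Estimate}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning to Lead by Bisection:\\ A Short Proof of the Regret Bound against Strategic Agents}
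\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning in the generalized principal-agent model, in which a discounting agent has hidden types, actions and rewards. Wu, Zhong and Yang (2025) proved that the principal can achieve $\widetilde O(\sqrt T)$ regret. Most of their proof recovers the agent's reward vectors one spherical coordinate at a time and matches the coordinates across types. We give a short, self-contained proof that recovers each vector in one piece. Random sampling yields a menu under which every type makes a different report. We then move one lottery of the menu along parallel segments and bisect for the points where its report disappears. These points are the coordinates of one type's reward vector, up to an affine change of scale. One linear program per epoch then replaces the bandit algorithm. Under weaker assumptions, we obtain the expected, almost sure and high-probability guarantees, and the instance-dependent rate improves from $\sqrt T(\log T)^3$ to $(\log T)^4$.
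\end{abstract}

\tableofcontents

\section{Introduction}

In a principal-agent problem, one party commits to a rule of behavior and a better informed party responds in his own interest. The generalized model of \citet{myerson} covers contract design, information design and Bayesian Stackelberg games \citep{gan}. If the rewards and the type distribution are known, the best rule solves a linear program. Otherwise the principal must learn both the objective and the constraints of that program, from an agent who may profit by misleading her.

\citet{wzy} proved that she can do so with expected regret $O(\sqrt T(\log T)^3)$ over $T$ rounds, together with almost sure and high-probability bounds. In each round she posts a menu of $K$ lotteries over her $d$ actions, where $K$ is the number of types, and the agent's report selects one lottery. A proof has to overcome three obstacles.
\begin{enumerate}
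\item[(i)] \emph{Strategic responses.} The agent may give up reward now in order to obtain better menus later.
\item[(ii)] \emph{Unlabeled observations.} The type is redrawn in every round and never revealed. The principal must learn $K$ reward vectors without knowing which of them produced a given report. A menu that gives each type its own lottery has no spare entry for experiments.
\item[(iii)] \emph{An unknown objective.} The principal sees only noisy samples of her own reward.
\end{enumerate}
The second obstacle accounts for most of the original proof, which is the only one we know of. Its treatment \citep[Section~4 and Appendices~D--E]{wzy} uses an induction over spherical coordinates, a matching procedure, separate arguments for the last two types, and fourteen subroutines in all. This raises the following question:
\begin{center}
\emph{Can each reward vector be recovered in one piece, by an argument that treats all types alike?}
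\end{center}

We show that it can. Suppose that all $K$ reports occur under a random menu $P$. Since there are only $K$ types, each report belongs to exactly one of them. Suppose also that report $s$ disappears when its lottery $P_s$ is replaced by another random lottery $Q_s$. Then every other type prefers his own lottery to both $P_s$ and $Q_s$, and hence to everything near the segment between them. Near that segment, report $s$ therefore reveals the preference of a single type. Now shift the segment slightly toward a pure action $x$ and bisect for the point where the report appears. The location of this point is a decreasing affine function of that type's reward for $x$. So $d$ bisections give the whole reward vector.

We handle obstacle (i) by delay, as \citet{wzy} do. For obstacle (iii), the incentive compatible menus form a polytope, so it is enough to estimate the objective to constant accuracy and then commit.

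In summary, we prove the main theorem of \citet{wzy} by means of a simpler algorithm, with $(\log T)^4$ in place of $\sqrt T(\log T)^3$. As in their theorem, the constants depend on the instance, so neither rate is a worst-case statement. Beyond elementary probability and convexity, the proof uses only Hoeffding's inequality.

\subsection{Related works}

The closest work is \citet{wzy}. We keep several of its ideas: delayed feedback, testing whether a report ever occurs, the strictly truthful menu \eqref{eq:M}, tightened incentive constraints, and restarts. We use none of its lemmas. Our main new step is to isolate one type at a time with a random pair of menus, whose suitability can be checked from the reports alone.

\medskip\noindent{\bf Non-myopic agents.}
Slow reaction as a defense against a discounting agent comes from repeated auctions \citep{amin,golrezaei}. \citet[Proposition~2.1]{haghtalab} turn it into a general reduction, and our Lemma~\ref{lem:delay} is a version of their argument. Restoring incentive compatibility by mixing with a strictly incentive compatible rule is also a known device; see, e.g., \citet{cacciamani}.

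\medskip\noindent{\bf Learning from choices.}
Measuring utility by indifference probabilities goes back to \citet{vnm}. \citet{letchford} locate best-response hyperplanes by bisection. \citet{lsv} compute a normal vector of a convex body by bisecting along nearby parallel lines, and our Lemma~\ref{lem:bisect} is the same idea for a halfspace. \citet{han} and \citet{zuo} use menus to learn about an agent whose type stays fixed. \citet{bollini} obtain $\widetilde O(\sqrt T)$ regret in Bayesian Stackelberg games with unknown payoffs when each type is revealed after the round.

\medskip\noindent{\bf Linear bandits on polytopes.}
On a known polytope, the gap between optimal and suboptimal vertices gives polylogarithmic regret \citep{dani}, even by alternating exploration with greedy play \citep{hanawal}. Lemma~\ref{lem:gap} puts this observation in a form that tolerates errors in the constraints.

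\subsection{Notation}

Let $[n]=\{1,\dots,n\}$, and let $\Delta\subset\R^d$ be the probability simplex, with vertices $e_1,\dots,e_d$. For $z\in\R^d$, let $z^\circ$ be the orthogonal projection of $z$ onto $\one^\perp$, where $\one$ is the all-one vector. Put $N(z)=z^\circ/\|z^\circ\|_2$, with $N(z)=0$ if $z^\circ=0$. We often use that $|\ip wy|\le\|w\|_2$ for $y\in\Delta$. Inner products and norms of matrices are entrywise. The letter $C$ denotes a positive constant that depends only on the instance, including the discount factor, and may change from line to line. ``For large $k$'' means for all $k$ above such a constant.

\subsection{Roadmap}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:pipeline} gives the algorithm and the regret bound, Section~\ref{sec:estimate} gives the estimator of the reward vectors, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:regret} and~\ref{app:estimate}. Appendix~\ref{app:linucb}, which the main proof does not use, combines our estimator with a LinUCB stage like that of \citet{wzy}.

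\section{Problem formulation}\label{sec:problem}

We recall the model of \citet{wzy}, in which a principal (she) faces an agent (he).

\subsection{Generalized principal-agent model}

The agent's type $\theta\in[K]$ has distribution $f$. The principal's actions form the set $[d]$, and the agent's actions form a finite set. A \emph{menu}, or coordination mechanism, is a matrix $\Pi\in\Delta^K$ whose rows $\Pi_1,\dots,\Pi_K$ are lotteries over $[d]$.

The principal posts $\Pi$, the agent makes a report $\theta'\in[K]$, and the principal draws $x\sim\Pi_{\theta'}$. The agent sees $x$ and takes an action $a$. An outcome $o\sim F_{\theta,x,a}$ is drawn, and the principal and the agent receive $U(\theta,x,a,o)$ and $V(\theta,x,a,o)$, respectively.

Let $a_{\theta,x}$ maximize the agent's expected reward given $(\theta,x)$, and let $U(\theta,x)$ and $V(\theta,x)$ be the two expected rewards under this action. The \emph{reward vector} of type $\theta$ is $v_\theta=(V(\theta,x))_{x\in[d]}$. Its normalization $\bar v_\theta=N(v_\theta)$ ranks lotteries in the same way, because
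\begin{equation}\label{eq:scale}
\ip{v_\theta}{y-y'}=\|v_\theta^\circ\|_2\,\ip{\bar v_\theta}{y-y'}\qquad\text{for }y,y'\in\Delta.
\end{equation}

\begin{assumption}\label{as:model}
We have $f_{\min}:=\min_\theta f(\theta)>0$ and $|U|,|V|\le B$. Each maximizer $a_{\theta,x}$ is unique. The vectors $\bar v_1,\dots,\bar v_K$ are nonzero and distinct.
\end{assumption}

\begin{assumption}\label{as:two}
If $K=2$ and $d\ge3$, then $\bar v_1\ne-\bar v_2$.
\end{assumption}

Assumption~\ref{as:model} collects Assumptions 2.2 and 2.3 of \citet{wzy}. Assumption~\ref{as:two} is weaker than their Assumption~3.1, whose first and third conditions exclude every opposite pair: the last spherical angles of such a pair would differ by $\pi$. We do not need their Assumption~2.1.

\subsection{The online setting}

The principal announces an algorithm, and the game is played for $T$ rounds with independent types $\theta_t\sim f$. Her history $\cH_t$ before round $t$ consists of the earlier menus, reports and outcomes, and her own actions and rewards. We write $u_t$ for her reward in round $t$. She knows $K$ and $d$, but not $f$, $U$, $V$, $F$, $T$, or the discount factor $\gamma\in(0,1)$.

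The agent knows all of these, as well as the algorithm, the past and his current type. At each decision he maximizes the conditional expectation of his remaining $\gamma$-discounted reward. He may break ties arbitrarily.

We count $\gamma$ as part of the instance. The constants of \citet{wzy} depend on it too, although their notation suppresses this; see the choice of $n_0$ in the proof of their Lemma~D.1.

\subsection{Strategic regret and the benchmark}

The benchmark $u_*$ is the principal's best one-round reward against a myopic agent who breaks ties in her favor. That is, $u_*$ is the maximum of $\sum_{\theta,x}f(\theta)\Pi_{r(\theta),x}U(\theta,x)$ over menus $\Pi$ and maps $r$ with $r(\theta)\in\arg\max_j\ip{v_\theta}{\Pi_j}$. The regret is
\[
\regret(T)=\sum_{t=1}^T\bigl(u_*-\E[u_t\mid\cH_t]\bigr).
\]
For a list of vectors $w=(w_1,\dots,w_K)$, define the \emph{margin} of a menu by
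\[
\mu_w(\Pi)=\min_{s\ne j}\ip{w_s}{\Pi_s-\Pi_j},
\]
with $\mu_w=+\infty$ if $K=1$. It is concave in $\Pi$. Write $\mu=\mu_{\bar v}$, let $\cI=\{\Pi\in\Delta^K:\mu(\Pi)\ge0\}$ be the polytope of incentive compatible menus, and put $\beta_{s,x}=f(s)U(s,x)$. The revelation principle \citep{myerson} says that
\begin{equation}\label{eq:LP}
u_*=\max_{\Pi\in\cI}\ip\beta\Pi.
\end{equation}
Indeed, a feasible pair $(\Pi,r)$ has the same value as the menu $(\Pi_{r(\theta)})_\theta\in\cI$, and every menu in $\cI$ is feasible with $r$ the identity.

For $w_1,\dots,w_K\in\one^\perp$ of norm at most one, let $M(w)$ be the menu with rows $\one/d+w_s/(2d)$. Its entries are at least $1/(2d)$. Since the $\bar v_s$ are distinct unit vectors,
\begin{equation}\label{eq:M}
\sigma:=\mu(M(\bar v))=\min_{s\ne j}\frac{1-\ip{\bar v_s}{\bar v_j}}{2d}>0.
\end{equation}
The names of the hidden types play no role in the game. We may therefore \emph{relabel} the types in the analysis, keeping the names of the reports fixed. This permutes the rows of $\bar v$ and $\beta$ and changes none of the constants.

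\section{Algorithm pipeline and regret upper bound}\label{sec:pipeline}

We begin with an informal statement. The precise one is Theorem~\ref{thm:main}.

\begin{theorem}[Informal]
There is an algorithm that uses only $K$ and $d$ and has regret $O((\log T)^4)$ on every instance satisfying Assumptions~\ref{as:model} and~\ref{as:two}.
\end{theorem}

Both assumptions are in force from now on. The algorithm runs in epochs, each of which starts afresh. An epoch has a positive integer parameter $k$, and throughout we write
\[
m=k^2,\qquad \eta=2^{-12k}.
\]

\subsection{Delaying the feedback}

Call a round \emph{shielded} if the algorithm repeats its menu in the next $m$ rounds, or until the game ends, whatever the agent does.

\begin{lemma}\label{lem:delay}
For large $k$, in every shielded round $t$ with menu $\Pi$, almost surely
\[
\ip{\bar v_{\theta_t}}{\Pi_{\theta'_t}}\ge\max_j\ip{\bar v_{\theta_t}}{\Pi_j}-\eta^2
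\qquad\text{and}\qquad a_t=a_{\theta_t,x_t}.
\]
In particular, if $\mu(\Pi)>\eta^2$, then $\theta_t'=\theta_t$ and the principal's conditional expected reward is $\ip\beta\Pi$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:delay}.\end{proof}

All data are collected in \emph{trials}. The operation $\Trial(\Pi)$ posts $\Pi$ for $2m$ rounds, \emph{records} the first $m$, and returns the set of reports made in the recorded rounds. Every recorded round is shielded.

\subsection{Sample complexity for estimating the reward vectors}

Section~\ref{sec:estimate} describes a procedure $\Est(k)$ that returns vectors $\hat v_1,\dots,\hat v_K\in\one^\perp$ of norm at most one. Call its output \emph{accurate} if $K=1$ or if, after a relabeling of the types,
\begin{equation}\label{eq:accurate}
\|\hat v_s-\bar v_s\|_2\le6\sqrt d\,\eta\qquad\text{for all }s\in[K].
\end{equation}

\begin{theorem}\label{thm:estimate}
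$\Est(k)$ takes a deterministic number of rounds, at most $Ck^4$. For large $k$, provided it ends by round $T$, its output is accurate with probability at least $1-2^{-11k}$.
\end{theorem}

This theorem is proved in Section~\ref{sec:estimate}. From $\hat v$ we form a pessimistic estimate of $\cI$:
\[
\hI=\{\Pi\in\Delta^K:\mu_{\hat v}(\Pi)\ge2^{-k}\}.
\]

\begin{lemma}\label{lem:region}
Let $k$ be large and $\hat v$ accurate, with the types labeled as in \eqref{eq:accurate}.
\begin{enumerate}
\item[(a)] We have $\mu(\Pi)>\eta^2$ for every $\Pi\in\hI$ and for $\Pi=M(\hat v)$.
\item[(b)] For every $\Pi\in\cI$ there is $\Pi'\in\hI$ with $\|\Pi-\Pi'\|_\infty\le C2^{-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:region}.\end{proof}

\subsection{Explore-then-commit algorithm}

We estimate the objective from a single trial of the menu $R=M(\hat v)$:
\begin{equation}\label{eq:betahat}
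\hat\beta_{s,x}=\frac1m\sum_{t\text{ recorded}}\frac{u_t\,\mathbb I\{\theta_t'=s,\ x_t=x\}}{R_{s,x}}.
\end{equation}
This crude estimate suffices, because $\cI$ has finitely many vertices.

\begin{lemma}\label{lem:gap}
There is a constant $\zeta>0$ such that, whenever $\|\hat\beta-\beta\|_1\le\zeta$,
\[
u_*-\ip\beta\Pi\le2\Bigl(\max_{\Pi'\in\cI}\ip{\hat\beta}{\Pi'}-\ip{\hat\beta}\Pi\Bigr)\qquad\text{for all }\Pi\in\cI.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

\begin{algorithm}[ht]
\caption{Explore, then commit (unknown $T$ and $\gamma$)}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,2,4,8,\dots$}
\State \emph{Stage I.} Compute $\hat v\gets\Est(k)$ and form $\hI$.
\State \emph{Stage II.} Run $\Trial(M(\hat v))$ and compute $\hat\beta$ by \eqref{eq:betahat}.
\State Let $\widehat\Pi$ be the lexicographically first maximizer of $\ip{\hat\beta}{\cdot}$ over $\hI$, or $M(\hat v)$ if $\hI$ is empty.
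\State Post $\widehat\Pi$ for $2^k+m$ rounds.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:two}, Algorithm~\ref{alg:main} has the following guarantees.
\begin{enumerate}
\item (Expected regret) For all $T\ge2$, we have $\E|\regret(T)|\le C(\log T)^4$.
\item (Asymptotic regret) As $T\to\infty$, we have $\regret(T)/\sqrt T\to0$ almost surely. This holds under any coupling of the games with different horizons.
\item (High-probability bound) For all $T\ge2$ and $\eps\in(0,1)$, with probability at least $1-\eps$,
\[
|\regret(T)|\le C\bigl((\log T)^4+\eps^{-1/10}\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The three guarantees of \citet{wzy}, in their Theorem~3.3 for known $T$ and their Theorem~B.1 for unknown $T$, are
\[
C\sqrt T(\log T)^3,\qquad
o\bigl(\sqrt T(\log T)^{g_0}\bigr)\text{ for all }g_0>3,\qquad
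C\bigl(\sqrt T(\log T)^3+\eps^{-1/10}(\log\eps^{-1})^2\bigr).
\]
Each follows from the corresponding item above. For the third, note that $(\log\eps^{-1})^2\ge1$ if $\eps\le1/e$, while $\eps^{-1/10}\le2$ otherwise.

\section{Estimating the reward vectors}\label{sec:estimate}

Two cases need no data. If $K=1$, then $\Est(k)$ returns $\hat v_1=0$. If $d=2$ and $K\ge2$, then Assumption~\ref{as:model} forces $K=2$ and $\{\bar v_1,\bar v_2\}=\{N(e_1),N(e_2)\}$, and $\Est(k)$ returns these two vectors. The same assumption excludes $d=1$. So from now on $K\ge2$ and $d\ge3$.

Write $P[s\gets y]$ for the menu $P$ with row $s$ replaced by $y$. The procedure is Algorithm~\ref{alg:estimate}. Each random lottery in it can be drawn when it is first posted, so the principal needs no memory beyond $\cH_t$.

\begin{algorithm}[ht]
\caption{$\Est(k)$}\label{alg:estimate}
\begin{algorithmic}[1]
\Statex \texttt{// Step 1: isolate the types}
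\For{each of $m$ independent pairs $(P,Q)$, uniform on $\Delta^K\times\Delta^K$}
\State Run $\Trial(P)$, and run $\Trial(P[s\gets Q_s])$ for every $s\in[K]$.
\State \emph{Accept} the pair if $\Trial(P)=[K]$ and $s\notin\Trial(P[s\gets Q_s])$ for every $s$.
\EndFor
\State Keep the first accepted pair $(P,Q)$, or the last pair if none was accepted.
\Statex \texttt{// Step 2: bisect along $d$ parallel segments for each report}
\For{$s\in[K]$ and $x\in[d]$}
\State Put $y_{s,x}(\tau)=(1-\eta)\bigl((1-\tau)Q_s+\tau P_s\bigr)+\eta e_x$ and $[l,r]\gets[0,1]$.
\For{$24k$ iterations}
\State $\tau\gets(l+r)/2$.
\State If $s\in\Trial(P[s\gets y_{s,x}(\tau)])$, set $r\gets\tau$; otherwise set $l\gets\tau$.
\EndFor
\State $\tau_{s,x}\gets l$.
\EndFor
\State \Return $\hat v_s=N(-\tau_s)$ for $s\in[K]$, where $\tau_s=(\tau_{s,x})_{x\in[d]}$.
\end{algorithmic}
\end{algorithm}

\subsection{Isolating the types}

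Step 1 looks for a pair of the following kind.

\begin{definition}[Bracket]
Given menus $P$ and $Q$, let $c_s=\max_{j\ne s}\ip{\bar v_s}{P_j}$. The pair $(P,Q)$ is a \emph{bracket} if, for all $s$ and all $j\ne s$,
\begin{equation}\label{eq:bracket}
\ip{\bar v_s}{Q_s}<c_s<\ip{\bar v_s}{P_s}
\qquad\text{and}\qquad
\max\{\ip{\bar v_j}{P_s},\ip{\bar v_j}{Q_s}\}<\ip{\bar v_j}{P_j}.
\end{equation}
\end{definition}

In words, as row $s$ moves from $Q_s$ to $P_s$, type $s$ switches to it and every other type stays with his own row. Let $\cE$ be the event that the following three statements hold.
\begin{enumerate}
\item[(E1)] In every trial of $\Est(k)$, every type occurs in some recorded round.
\item[(E2)] For every sampled pair and every type $\theta$, the $2K$ numbers $\ip{\bar v_\theta}{P_s}$ and $\ip{\bar v_\theta}{Q_s}$, $s\in[K]$, differ pairwise by more than $3\eta$.
\item[(E3)] Some sampled pair is a bracket.
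\end{enumerate}

\begin{lemma}\label{lem:bracket}
For large $k$, we have $\PP(\cE)\ge1-2^{-11k}$. On $\cE$, the pair kept in Step 1 is a bracket after a relabeling of the types.
\end{lemma}
\begin{proof}See Appendix~\ref{app:bracket}.\end{proof}

\subsection{Reading a reward vector from its indifference points}

The advantage of $y_{s,x}(\tau)$ over the best other row, as judged by type $s$, is
\begin{equation}\label{eq:h}
h_{s,x}(\tau):=\ip{\bar v_s}{y_{s,x}(\tau)}-c_s=\eta\,\bar v_{s,x}+\kappa_s\tau+b_s,
\end{equation}
where $\kappa_s=(1-\eta)\ip{\bar v_s}{P_s-Q_s}$ and $b_s=(1-\eta)\ip{\bar v_s}{Q_s}-c_s$. The principal knows neither $\kappa_s$ nor $b_s$, but neither depends on $x$. The zeros of $h_{s,1},\dots,h_{s,d}$ therefore form a shifted and rescaled copy of $-\bar v_s$, and the map $N$ removes the shift and the scale.

\begin{lemma}\label{lem:bisect}
For large $k$, on $\cE$, the output satisfies \eqref{eq:accurate} in the labeling of Lemma~\ref{lem:bracket}.
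\end{lemma}
\begin{proof}See Appendix~\ref{app:bisect}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Algorithm~\ref{alg:estimate} runs exactly $(K+1)m+24Kdk\le Cm$ trials of $2m$ rounds each. The accuracy claim is Lemmas~\ref{lem:bracket} and~\ref{lem:bisect} combined.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The regret guarantee of \citet{wzy} follows from isolating one type at a time, bisecting along parallel segments, and committing to the solution of a linear program. We mention two questions that this argument leaves open.
\begin{itemize}
\item[--] {\bf Size of the constants.} Our constants depend on the probability that a random pair is a bracket, which can be very small when $K$ is large. Can a bracket be found in a number of trials polynomial in $K$, $d$ and the inverse separation of the vectors $\pm\bar v_s$?
\item[--] {\bf Two opposite types.} If $K=2$, $\bar v_1=-\bar v_2$ and $f$ is uniform, then myopic reports are uniform under every menu without ties. Removing Assumption~\ref{as:two} would therefore call for a different test, perhaps one based on the principal's rewards.
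\end{itemize}

\appendix

\section{Proofs for the regret upper bound}\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:delay}}\label{app:delay}

At either decision in round $t$, compare the agent's strategy with playing myopically from that moment on. The menus of rounds $t+1,\dots,t+m$ are fixed, so myopic play earns the largest possible expected reward in each of them. In all later rounds together, it loses at most $\xi:=2B\gamma^{m+1}/(1-\gamma)$ in discounted reward. An optimal decision therefore gives up at most $\xi$ of expected reward in round $t$.

A report $j$ earns at most $\ip{v_{\theta_t}}{\Pi_j}$ in that round, and myopic play earns the maximum of these numbers. Hence $\ip{v_{\theta_t}}{\Pi_{\theta'_t}}\ge\max_j\ip{v_{\theta_t}}{\Pi_j}-\xi$. Likewise, $a_t$ is within $\xi$ of optimal given $(\theta_t,x_t)$.

Since $m=k^2$ and $\eta^2=2^{-24k}$, we have $\xi/\eta^2\to0$. For large $k$, the claim about the report now follows from \eqref{eq:scale}. The claim about the action follows because there are finitely many triples $(\theta,x,a)$ and best actions are unique. \qed

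\subsection{Proof of Lemma~\ref{lem:region}}\label{app:region}

If $K=1$, then $\hI=\cI=\Delta$ and both claims are trivial. Otherwise \eqref{eq:accurate} gives, for every menu $\Pi$,
\[
|\mu_{\hat v}(\Pi)-\mu(\Pi)|\le12\sqrt d\,\eta\le2^{-k-1}.
\]

(a) On $\hI$ we get $\mu\ge2^{-k-1}>\eta^2$. Corresponding rows of $M(\hat v)$ and $M(\bar v)$ are at distance at most $3\eta$, so $\mu(M(\hat v))\ge\sigma-6\eta>\eta^2$.

(b) Put $\lambda=2^{1-k}/\sigma\le1$ and $\Pi'=(1-\lambda)\Pi+\lambda M(\bar v)$. By concavity, $\mu(\Pi')\ge\lambda\sigma=2^{1-k}$. Hence $\Pi'\in\hI$, and $\|\Pi-\Pi'\|_\infty\le\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Write $L(\Pi)=u_*-\ip\beta\Pi$, and let $\Pi^*$ solve \eqref{eq:LP}. Choose $\zeta>0$ so that every vertex of $\cI$ has $L=0$ or $L\ge2\zeta$. Both sides of the claim are affine in $\Pi$, so it suffices to check vertices. If $L(\Pi)=0$, the claim holds because its right side is nonnegative. Otherwise, since $\|\Pi^*-\Pi\|_\infty\le1$,
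\[
\ip{\hat\beta}{\Pi^*-\Pi}\ge L(\Pi)-\zeta\ge L(\Pi)/2,
\]
which again gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $T\ge2$. The schedule of the algorithm is deterministic. In the epoch with parameter $k$, call the first $2^k$ rounds that post $\widehat\Pi$ the \emph{commitment rounds}. They are shielded, and the epoch has at most $Ck^4$ other rounds.

\medskip\noindent{\bf One epoch.}
Let $k$ be large, and suppose that the commitment rounds begin by round $T$. Condition on the history through Stage I, suppose that $\hat v$ is accurate, and label the types accordingly. By Lemmas~\ref{lem:delay} and~\ref{lem:region}(a), the agent reports his type and takes his best action in each recorded round of $\Trial(M(\hat v))$. So the summands in \eqref{eq:betahat} are i.i.d.\ with mean $\beta_{s,x}$ and absolute value at most $2dB$. Hoeffding's inequality and a union bound over the $Kd$ entries give
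\[
\PP\bigl(\|\hat\beta-\beta\|_1>\zeta\bigr)\le2Kd\exp\Bigl(-\frac{m\zeta^2}{8K^2d^4B^2}\Bigr)\le2^{-11k}.
\]
Suppose that $\|\hat\beta-\beta\|_1\le\zeta$, so that $\|\hat\beta\|_1\le C$. Apply Lemma~\ref{lem:region}(b) to a maximizer of $\ip{\hat\beta}{\cdot}$ over $\cI$. It shows that $\hI$ is nonempty and that $\ip{\hat\beta}{\widehat\Pi}\ge\max_{\Pi\in\cI}\ip{\hat\beta}\Pi-C2^{-k}$. Lemmas~\ref{lem:region}(a) and~\ref{lem:gap} then yield
\begin{equation}\label{eq:success}
\mu(\widehat\Pi)>\eta^2\qquad\text{and}\qquad 0\le u_*-\ip\beta{\widehat\Pi}\le C2^{-k}.
\end{equation}

For large $k$, let $\cB_k$ be the event that the commitment rounds begin by round $T$ and \eqref{eq:success} fails in every labeling. For the finitely many other $k$, let $\cB_k$ be the whole sample space. By Theorem~\ref{thm:estimate} and the bound above, $\PP(\cB_k)\le C2^{-11k}$ for every epoch. In a commitment round $t$, the history $\cH_t$ determines $\widehat\Pi$ and hence whether $\cB_k$ occurs. By Lemma~\ref{lem:delay}, outside $\cB_k$ that round has regret in $[0,C2^{-k}]$.

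\medskip\noindent{\bf All epochs.}
Any round contributes at most $2B$ to $|\regret(T)|$. So epoch $k$ contributes at most $Ck^4+2B\,2^k\,\mathbb I\{\cB_k\}$. An epoch $k>1$ is preceded by at least $2^{k/2}$ rounds, so only powers of two with $k\le2\log_2T$ occur. Summing gives
\[
|\regret(T)|\le C(\log T)^4+2BZ,\qquad Z=\sum_k2^k\,\mathbb I\{\cB_k\}.
\]
By the triangle inequality in $L^{10}$,
\[
(\E Z^{10})^{1/10}\le\sum_k2^k\,\PP(\cB_k)^{1/10}\le C\sum_k2^{-k/10}\le C,
\]
uniformly in $T$. Item 1 follows by taking expectations, and item 3 by Markov's inequality for $Z^{10}$. Item 2 follows from item 3 with $\eps=T^{-2}$ and the Borel--Cantelli lemma. \qed

\section{Proofs for reward vector estimation}\label{app:estimate}

\subsection{Proof of Lemma~\ref{lem:bracket}}\label{app:bracket}

\noindent{\bf Brackets exist.}
For every $s$ there is $j\ne s$ with $\bar v_j\ne-\bar v_s$. This holds by distinctness if $K\ge3$, and by Assumption~\ref{as:two} if $K=2$. So we can choose $\rho\in(0,1)$ with
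\[
-\rho<\max_{j\ne s}\ip{\bar v_s}{\bar v_j}<1\qquad\text{for all }s.
\]
Take $P=M(\bar v)$ and $Q=M(-\rho\bar v)$. After multiplication by $2d$, the first condition in \eqref{eq:bracket} is the display above. The second becomes $\max\{\ip{\bar v_j}{\bar v_s},-\rho\ip{\bar v_j}{\bar v_s}\}<1$, which also holds. The inequalities are strict, so brackets form a nonempty relatively open subset of $\Delta^K\times\Delta^K$. A uniform pair is thus a bracket with some probability $p>0$ that does not depend on $k$.

\medskip\noindent{\bf Probability of $\cE$.}
There are at most $Cm$ trials, so (E1) fails with probability at most $Cme^{-f_{\min}m}$. Each $\bar v_\theta$ is a unit vector parallel to the affine hull of $\Delta$. So for fixed $y'$, the lotteries $y$ with $|\ip{\bar v_\theta}{y-y'}|\le3\eta$ lie in a slab of width $6\eta$ in that hull, and have uniform measure at most $C\eta$. Hence (E2) fails with probability at most $Cm\eta$. Finally, (E3) fails with probability at most $e^{-pm}$. Since $m=k^2$ and $\eta=2^{-12k}$, the sum of these bounds is at most $2^{-11k}$ for large $k$.

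\medskip\noindent{\bf The acceptance test.}
Assume $\cE$. By (E2) and Lemma~\ref{lem:delay}, in each recorded round of Step 1 the agent has a unique favorite row and reports it. By (E1), each of these trials returns exactly the set of favorite rows of the $K$ types. Every sampled bracket is therefore accepted, and by (E3) some pair is accepted.

Conversely, let $(P,Q)$ be accepted. The map from types to their favorite rows of $P$ is onto $[K]$, so it is a bijection. Relabel the types to make it the identity. This gives all the inequalities in \eqref{eq:bracket} that do not involve $Q$. In $P[s\gets Q_s]$, every type strictly prefers his best remaining row to $Q_s$. That row has value $c_s$ for type $s$, and it is $P_j$ for each type $j\ne s$. This gives the inequalities that involve $Q$. \qed

\subsection{Proof of Lemma~\ref{lem:bisect}}\label{app:bisect}

Fix $s$ and $x$, and write $h=h_{s,x}$. By (E2), every inequality in \eqref{eq:bracket} holds with slack greater than $3\eta$. Replacing a lottery $y$ by $(1-\eta)y+\eta e_x$ changes each $\ip{\bar v_\theta}y$ by at most $2\eta$. Hence
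\[
h(0)<0<h(1)\qquad\text{and}\qquad
\ip{\bar v_j}{P_j-y_{s,x}(\tau)}>\eta>\eta^2\quad\text{for all }j\ne s,\ \tau\in[0,1].
\]
In particular, the slope $\kappa_s$ of $h$ lies in $(0,2]$.

Consider the trial at a point $\tau$. By Lemma~\ref{lem:delay}, no type $j\ne s$ reports $s$ in a recorded round. So if the trial returns a set containing $s$, then type $s$ chose that row, and $h(\tau)\ge-\eta^2$. Otherwise type $s$, who occurs by (E1), chose another row, and $h(\tau)\le\eta^2$. The bisection therefore maintains
\[
h(l)\le\eta^2\qquad\text{and}\qquad h(r)\ge-\eta^2.
\]
It ends with $r-l=2^{-24k}=\eta^2$, so $|h(\tau_{s,x})|\le3\eta^2$.

This holds for every $x$, so \eqref{eq:h} gives $\|\eta\bar v_s+\kappa_s\tau_s+b_s\one\|_2\le3\sqrt d\,\eta^2$. Project onto $\one^\perp$ and divide by $\eta$ to get
\[
\|\bar v_s-z\|_2\le3\sqrt d\,\eta,\qquad z=-(\kappa_s/\eta)\,\tau_s^\circ.
\]
For large $k$ this forces $z\ne0$, and $\hat v_s=z/\|z\|_2$ because $\kappa_s>0$. Finally, $\|\hat v_s-z\|_2=\bigl|1-\|z\|_2\bigr|\le\|\bar v_s-z\|_2$, and the triangle inequality gives \eqref{eq:accurate}. \qed

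\section{A variant with LinUCB}\label{app:linucb}

The constant in Theorem~\ref{thm:main} depends on $U$ through the gap $\zeta$. Here we show that keeping the bandit stage of \citet{wzy} gives their rate without this dependence. Like their algorithm, this variant uses the value of $B$.

We need the following special case of \citet[Theorem~3]{aps}. Let $D$ be a nonempty compact subset of the unit ball of $\R^q$, and let $\|w\|_2\le1$. Suppose that playing $z\in D$ yields a reward in $[-1,1]$ with conditional mean $\ip wz$ given the past. Run LinUCB (called OFUL there) with regularization $1$ and confidence parameter $\delta\in(0,1)$. Then, with probability at least $1-\delta$, its plays $z_1,z_2,\dots$ satisfy
\begin{equation}\label{eq:oful}
\sum_{i=1}^n\Bigl(\max_{z\in D}\ip wz-\ip w{z_i}\Bigr)\le C_q\sqrt n\,\log(2n/\delta)\qquad\text{for all }n\ge1,
\end{equation}
where $C_q$ depends only on $q$. We apply this with $q=Kd$, dividing menus by $\sqrt K$ and rewards by $B\sqrt{Kd}$.

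Replace lines 3--5 of Algorithm~\ref{alg:main} by $2^k$ blocks of $m+1$ rounds. In each block, post the menu chosen by LinUCB on $\hI$ with $\delta=2^{-11k}$, and feed back only the reward of the first round. If $\hI$ is empty, post $M(\hat v)$.

\begin{theorem}
This variant satisfies the three guarantees of \citet{wzy} displayed after Theorem~\ref{thm:main}, for all $T\ge2$, with constants that depend on $U$ only through $B$.
\end{theorem}

\begin{proof}
Let $k$ be large and $\hat v$ accurate. The first round of each block is shielded. The data of the other rounds are never used, so in them the agent is exactly myopic. Indeed, he could play such a round myopically, privately simulate the play his strategy prescribes, and continue as if that had occurred. This leaves the law of his later rewards unchanged.

By Lemma~\ref{lem:region}(a), every round of a block with menu $\Pi$ thus has conditional mean reward $\ip\beta\Pi\le u_*$. By Lemma~\ref{lem:region}(b), the best menu in $\hI$ has value at least $u_*-C2^{-k}$. At most $\min\{T,2^k\}$ blocks begin by round $T$. So \eqref{eq:oful} bounds their total regret by $C(m+1)(k\sqrt T+1)\le Ck^3\sqrt T$.

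By Theorem~\ref{thm:estimate} and the choice of $\delta$, this bound holds outside an event $\cB_k$ of probability at most $C2^{-11k}$. Summing as in Appendix~\ref{app:main} gives
\[
|\regret(T)|\le C\sqrt T(\log T)^3+2BZ',\qquad Z'=\sum_k(k^2+1)\,2^k\,\mathbb I\{\cB_k\},
\]
and $(\E[(Z')^{10}])^{1/10}\le C\sum_k(k^2+1)2^{-k/10}\le C$. The three guarantees follow as before.
\end{proof}

\end{document}
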